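\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{x^\star}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tp}{\mathsf{t}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\bf Solving Zero-sum Stochastic Games under a\\ Doeblin-type Condition by Nonlinear Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akian, Gaubert, Qu and Saadi (2019) solved mean payoff games in nearly linear time when one state is reached quickly under all policies, by deflating the single slow mode of the Shapley operator. Here we deflate slow modes which are multiple, unknown and policy dependent. We assume that, whatever the players do, the play stopped by a given rule, at rate at least $1/h$, ends with probability at most $1/3$ in any set of reference measure at most $\delta$. This implies neither ergodicity nor mixing. We show that the value of the game with discount factor $1-1/H$ can then be computed to relative accuracy $\epsilon$ with $O(h\delta^{-1}\log^2(H/\epsilon))$ evaluations of the Shapley operator, whatever the number of states, and that order $\min(H,h/\delta)$ evaluations are necessary. This first algorithm is not efficient between evaluations. A second one has linear overhead and makes $h\,\delta^{-O(1)}(1+\log H)^{O(\log(1/\delta))}\log(1/\epsilon)$ evaluations. For fixed $h$ and $\delta$, it solves discounted and mean payoff perfect information games in nearly linear time, with a polylogarithmic dependence on the horizon and on the size of the bias. The main tool is a clipped iteration which removes the errors carried by an unknown set of small measure.
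\end{abstract}

\section{Introduction}

{\bf Context.}
The value of a discounted zero-sum stochastic game is the fixed point of its Shapley operator. When the discount factor is $1-1/H$, value iteration needs about $H$ evaluations of this operator for each digit of accuracy. In mean payoff problems, a hitting time or a mixing time plays the part of $H$. For linear fixed point problems, such slowness often comes from a few eigenvalues close to $1$, and deflation removes them.

Akian, Gaubert, Qu and Saadi~\cite{AGQS}, building on~\cite{AG13} and on the variance reduction method of~\cite{SWWY}, carried this out for games with one slow mode. If a state $c$ is hit within expected time $H_c$ under all policies, they solve the mean payoff problem in time $\tilde O(|S||E|+|E|H_c^5)$, where $S$ is the set of states and $E$ the set of state-actions triples. However, $H_c$ is of order at least $|S|$ when transitions are evenly spread, and it is arbitrarily large when several regions communicate weakly. The obstacle to going further is that the slow modes change with the policies. For instance, the deflated value iteration of~\cite{DDVI} has arbitrary rank for policy evaluation, but rank one for control.

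{\bf Contribution.}
We replace the distinguished state by a reference probability measure $\mu$. Suppose that the play is stopped with a known probability $\rho_j\geq 1/h$ whenever it enters state $j$. We assume that every set $U$ with $\mu(U)\leq\delta$ contains the final state with probability at most $1/3$, for all initial states and strategies (Assumption~\ref{asm}). This is a strengthened form of Doeblin's condition~\cite{Doob}, expressed through the Clarke recession function of~\cite{AGQS}. It covers the setting of~\cite{AGQS}, games with bounded transition densities, and games of low rank. It also covers games with boundedly many actions per state and boundedly many disjoint sets able to retain the play for a given time (Proposition~\ref{prop-traps}). Under this assumption we prove the following.
\begin{itemize}
\item If $\mu$ is known, then $O(h\delta^{-1}\log^2(H/\epsilon))$ evaluations of the Shapley operator give the discounted value to relative accuracy $\epsilon$ (Theorem~\ref{th-query}). The bound does not involve the number of states. The work between two evaluations is exponential in $1/\delta$.
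\item Order $\min(H,h/\delta)$ evaluations are necessary, even for randomized algorithms (Theorem~\ref{th-lower}). Together with value iteration, this determines the evaluation complexity up to logarithmic factors.
\item A deterministic algorithm, which does not know $\mu$ and performs $O(|S|)$ other operations per evaluation, makes $h\,\delta^{-O(1)}(1+\log H)^{O(\log(1/\delta))}\log(1/\epsilon)$ evaluations (Theorem~\ref{th-fast}).
\item For fixed $\delta$, discounted and mean payoff perfect information games are solved in randomized time $\tilde O(|S||E|+|E|h^3)$. The horizon, the accuracy and the bound on the bias enter only through logarithms, and the mean payoff may depend on the initial state (Corollary~\ref{cor-vr} and Theorem~\ref{th-mp}).
\end{itemize}
The bounds on evaluations hold for abstract Shapley operators, hence also for games with simultaneous moves. The exponents in Theorem~\ref{th-fast} are large, and we make no claim of practical efficiency.

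The method never computes the slow modes. Indeed, they may span the whole space (Section~\ref{sec-had}). Instead, Lemma~\ref{lem-correct} shows that the errors carried by any set of measure at most $\delta$ can be removed without knowing this set. The sup-norm may then be replaced by a quantile of the error, and the problem behaves as if it had dimension $1/\delta$.

{\bf Comparison with other approaches.}
To our knowledge, earlier worst-case bounds for this class are polynomial either in a horizon-like parameter or in the number of states. The first group includes the variance reduced methods of~\cite{JKSW,CLZ}, the bounds of~\cite{AGKS} in terms of the bias, those of~\cite{AGNT} in terms of the least transition probability, and the geometric rates of~\cite{ZC} in terms of a condition number dominating the span of the bias. Bounded densities are a classical hypothesis in numerical dynamic programming~\cite{CT,Rust}, but the multigrid bound of~\cite{CT} keeps a factor of order $H$ unless mixing is assumed.

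In the second group, Chen, Li and Yannakakis~\cite{CLY} find fixed points of sup-norm contractions with a number of queries polynomial in the dimension and in the number of digits. Quasi-polynomial time algorithms appeared in~\cite{OAI,SF}. Polynomial time bounds have been announced since: the fixed point algorithm used in~\cite{poly} has an evaluation bound of degree larger than $34$ in the dimension. These results need no assumption like ours, but they do not give nearly linear time.

We borrow several ideas. Theorem~\ref{th-query} applies the balanced queries of~\cite{CLY} to all small samples of states at once. The recursion in Theorem~\ref{th-fast}, with one weight vector per player, follows our understanding of the quasi-polynomial algorithms~\cite{OAI,SF}, and the pattern of a single call at full precision goes back to Parys~\cite{Parys}. We claim no novelty for this scheme, though we prove the version that we need. The new point is that it can be stopped at a depth independent of the dimension. Lemma~\ref{lem-correct} is an analogue of the iterative decoding of expander codes~\cite{SS}, and the lower bound is in the style of Nemirovski~\cite{Nem}.

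Section~\ref{sec-op} fixes the notation. Section~\ref{sec-defl} presents the assumption and the correction procedure. Section~\ref{sec-disc} treats discounted games, and Section~\ref{sec-mp} adds variance reduction and mean payoffs. Section~\ref{sec-ex} contains examples.

\section{Dynamic programming operators}\label{sec-op}

\subsection{Shapley operators and their Clarke recession functions}
Let $S=\{1,\dots,n\}$. We write $e$ for the vector of ones, $\one_U$ for the indicator of $U\subset S$, and $\|\cdot\|$ for the sup-norm. Products, minima, maxima and inequalities of vectors are entrywise. We set $\sgn t=1$ if $t>0$, and $\sgn t=-1$ otherwise. Running times count arithmetic operations.

In a perfect information game, MIN chooses $a\in A_i$ in state $i$, and then MAX chooses $b\in B_{i,a}$. The set of triples $(i,a,b)$ is $E$, and the Shapley operator is
\begin{equation}\label{e-shapley}
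T_i(x)=\min_{a\in A_i}\max_{b\in B_{i,a}}\big\{r_i^{ab}+\gamma P_i^{ab}x\big\},
\end{equation}
where the rows $P_i^{ab}$ are nonnegative with sum at most $1$, and $0<\gamma\leq1$. More generally, an \emph{abstract Shapley operator with discount factor $\gamma$} is a monotone map $T:\R^n\to\R^n$ such that $T(x+te)\leq T(x)+\gamma te$ for all $t\geq0$. Such a map is $\gamma$-Lipschitz. If $\gamma=1-1/H$, it has a unique fixed point $\xs$, and
\begin{equation}\label{e-res}
\tfrac12\|T(y)-y\|\leq\|y-\xs\|\leq H\|T(y)-y\| .
\end{equation}

The \emph{Clarke recession function}~\cite{AGQS} of $T$ is
\[
\hat T(f)=\sup_{s>0,\ x\in\R^n}\frac{T(x+sf)-T(x)}{s}.
\]
It is monotone, positively homogeneous and subadditive, and it satisfies
\begin{equation}\label{e-clarke}
T(x)-T(y)\leq \hat T(x-y),\qquad \hat T(e)\leq\gamma e .
\end{equation}
For the operator~\eqref{e-shapley} and $f\geq0$, we have $\hat T(f)\leq T^{\max}(f)$, where $T^{\max}_i(f)=\max_{a,b}P_i^{ab}f$. The same holds when the min-max is replaced by the value of a matrix game.

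\subsection{Mean payoff problem}
Suppose now that $\gamma=1$ and $T(x+te)=T(x)+te$. The mean payoff vector is $\chi=\lim_k T^k(0)/k$. An \emph{invariant half-line} is a pair $(v,\chi)$ such that
\begin{equation}\label{e-half}
T(v+t\chi)=v+(t+1)\chi\qquad\text{for all }t\geq0 .
\end{equation}
Its direction is the mean payoff vector, and we call $v$ a \emph{bias}. Every perfect information game has an invariant half-line~\cite{Kohlberg}. A solution of the ergodic equation $T(v)=\eta e+v$ is the special case $\chi=\eta e$.

\section{Deflation of the errors carried by small sets}\label{sec-defl}

\subsection{A Doeblin-type condition}
Fix a probability measure $\mu$ on $S$, a number $0<\delta\leq1/2$, an integer $h\geq1$, and a vector $\rho\in[1/h,1]^n$.

\begin{assumption}\label{asm}
For every $U\subset S$ with $\mu(U)\leq\delta$, there is a vector $\psi$ such that
\[
0\leq\psi\leq e/3,\qquad \hat T\big(\rho\one_U+(e-\rho)\psi\big)\leq\psi .
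\]
\end{assumption}

To interpret this, stop the play with probability $\rho_j$ each time it enters state $j$, at times $1,2,\dots$ By dynamic programming, the largest probability of being stopped in $U$, over all pairs of strategies, is the solution of $\psi=T^{\max}(\rho\one_U+(e-\rho)\psi)$. So Assumption~\ref{asm} holds, for every discount factor, as soon as this probability is at most $1/3$ whenever $\mu(U)\leq\delta$.

\begin{example}[Renewal states]\label{ex-renewal}
Suppose that a set $C$ of $k$ states is hit within expected time $H_C$, from every state and under all strategies. Take $h=\lceil 3H_C\rceil$, with $\rho=1$ on $C$ and $\rho=1/h$ elsewhere. The play is stopped outside $C$ with probability at most $H_C/h\leq 1/3$. So the assumption holds with $\mu$ uniform on $C$ and $\delta=1/(2k)$. The setting of~\cite{AGQS} is $k=1$.
\end{example}

\begin{example}[Bounded densities]\label{ex-density}
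If $P^{ab}_{ij}\leq C\mu_j$ for all $i,a,b,j$, with $C\geq1$, then the assumption holds with $h=1$ and $\delta=1/(3C)$.
\end{example}

When the number of actions is bounded, the assumption follows from a condition in which no measure appears.

\begin{definition}
For an integer $d\geq1$, a set $W\subset S$ is a \emph{$d$-trap} if, from some state of $W$, some pair of strategies keeps the play in $W$ for $d$ steps with probability at least $1/2$.
\end{definition}

\begin{proposition}\label{prop-traps}
Suppose that every state has at most $K$ pairs of actions, and that there are no $k+1$ pairwise disjoint $d$-traps, where $k\geq1$. Then Assumption~\ref{asm} holds for some $\mu$, with
\[
h=40d,\qquad \rho=e/h,\qquad \delta^{-1}=40\,k(k+1)(d+1)K^{h}.
\]
\end{proposition}

\begin{proof}
Let $g^U_i$ be the largest expected number of visits to $U$ at times $1,\dots,h$, starting from $i$. Call $U$ \emph{bad} if $\|g^U\|>8d$. If $U$ is not bad, cutting time into blocks of length $h$ shows that the play is stopped in $U$ with probability at most $(8d/h)\sum_{j\geq0}\exp(-j)<1/3$. So it suffices to find $\mu$ giving mass more than $\delta$ to every bad set.

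Let $U$ be bad, and put $\tilde U=\{j\mid g^U_j\geq4d\}$. From some state of $\tilde U$, some strategies keep the play in $\tilde U$ for $d$ steps with probability at least $3/4$. Otherwise the play would be outside $\tilde U$ after an expected time at most $4d$, and would visit $U$ at most $4d$ times on average in the next $h$ steps, so that $\|g^U\|\leq 8d$. Fix such a state and such strategies for each bad $U$.

Suppose that no suitable $\mu$ exists. By the minimax theorem, there is a random bad set $U$ with $\Pr(j\in U)\leq\delta$ for all $j$. Let $B$ be the matrix with rows $\sum_{a,b}P_i^{ab}$. Its row sums are at most $K$, and $g^U\leq\sum_{s=1}^hB^s\one_U$. By Markov's inequality,
\[
\Pr(j\in\tilde U)\leq hK^h\delta/(4d)=10K^h\delta .
\]
Draw independent copies $U_0,\dots,U_k$. Let $p_l$ be the probability, given these sets, that the play attached to $U_l$ meets $\bigcup_{l'\neq l}\tilde U_{l'}$ at one of the times $0,\dots,d$. The expectation of $\sum_lp_l$ is at most $10\,k(k+1)(d+1)K^h\delta=1/4$. So for some draw all $p_l$ are at most $1/4$. The sets $\tilde U_l\setminus\bigcup_{l'\neq l}\tilde U_{l'}$ are then $k+1$ disjoint $d$-traps, a contradiction.
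\end{proof}

\subsection{Correction by clipping}
From here to the end of Section~\ref{sec-disc}, $T$ is an abstract Shapley operator with discount factor $\gamma=1-1/H$, where $H\geq2$, and Assumption~\ref{asm} holds.

Given $y\in\R^n$, consider the iteration
\begin{equation}\label{e-smooth}
w^0=y,\qquad w^{j+1}=T\big(\rho y+(e-\rho)w^j\big).
\end{equation}
It contracts at rate $1-1/h$, independently of $H$. Let $w^\infty$ be its limit. For $\Delta>0$, we denote by $\texttt{Smooth}(y,\Delta)$ either the vector $w^{3h}$, or any vector within distance $\Delta/15$ of $w^\infty$. The first choice costs $3h$ evaluations of $T$. It is the one used in Section~\ref{sec-disc}.

\begin{lemma}\label{lem-smooth}
Let $\sigma\in\{1,-1\}$, $t\geq0$ and $\mu(U)\leq\delta$. If $\sigma(\xs-y)\leq te+\Delta\one_U$, then $w=\texttt{\upshape Smooth}(y,\Delta)$ satisfies $\sigma(\xs-w)\leq(t+\frac25\Delta)e$.
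\end{lemma}

\begin{proof}
Let $\psi$ be given by Assumption~\ref{asm}, and put $\lambda=1-1/h$. We claim that
\[
\sigma(\xs-w^j)\leq te+\Delta\psi+\Delta\lambda^je .
\]
This is clear for $j=0$. If it holds for $j$, then~\eqref{e-clarke}, the monotonicity of $\hat T$ and $e-\rho\leq\lambda e$ give
\[
\sigma(\xs-w^{j+1})\leq\hat T\Big(te+\Delta\big(\rho\one_U+(e-\rho)\psi\big)+\Delta\lambda^{j+1}e\Big).
\]
The claim for $j+1$ follows by subadditivity. It remains to note that $\lambda^{3h}\leq\exp(-3)<1/15$ and $1/3+1/15=2/5$.
\end{proof}

Smoothing reduces the excess $\Delta$, but spreads it to all states. Iterating it would therefore leave an error proportional to $\Delta$ in the slow modes. Algorithm~\ref{alg-correct} avoids this by moving each coordinate only as far as the previous lemma justifies.

\begin{algorithm}[ht]
\caption{Correction by clipping: $\texttt{Correct}(y,\Delta,J)$}\label{alg-correct}
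\begin{algorithmic}[1]
\For{$j=1,\dots,J$}
\State $w\gets\texttt{Smooth}(y,\Delta)$
\State $y\gets\max\big(w-\frac25\Delta e,\ \min(y,\ w+\frac25\Delta e)\big)$
\State $\Delta\gets\frac45\Delta$
\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-correct}
Let $\sigma\in\{1,-1\}$, $t\geq0$ and $\mu(U)\leq\delta$. If $\sigma(\xs-y)\leq te+\Delta\one_U$, then $y'=\texttt{\upshape Correct}(y,\Delta,J)$ satisfies
\[
\sigma(\xs-y')\leq te+(4/5)^J\Delta\one_U .
\]
\end{lemma}

\begin{proof}
By induction, it suffices to treat $J=1$. The new vector $y'$ is the entrywise median of $y$, $w-\frac25\Delta e$ and $w+\frac25\Delta e$. So the two signs are symmetric, and we take $\sigma=1$. By Lemma~\ref{lem-smooth}, $w+\frac25\Delta e\geq\xs-te$. For every $i$, we get $y'_i\geq w_i-\frac25\Delta\geq\xs_i-t-\frac45\Delta$. For $i\notin U$, we get $y'_i\geq\min(y_i,w_i+\frac25\Delta)\geq\xs_i-t$.
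\end{proof}

The procedure uses none of $\mu$, $U$ and $t$, so the lemma applies to all admissible choices at once.

\section{Deflated iterations for discounted games}\label{sec-disc}

We suppose that a bound $D\geq\|\xs\|$ is known, and we look for $\xs$ with accuracy $\epsilon\leq D/2$. The relative accuracy mentioned in the introduction is $\epsilon/D$.

\subsection{A nearly optimal number of evaluations}

\begin{theorem}\label{th-query}
Under Assumption~\ref{asm}, given $\mu,\delta,h,\rho,H$ and $D$, Algorithm~\ref{alg-query} returns a vector within distance $\epsilon$ of $\xs$ after
\[
O\Big(\frac h\delta\,\log^2\frac{HD}{\epsilon}\Big)
\]
evaluations of $T$. The constant is absolute.
\end{theorem}

Set $\zeta=\epsilon/(8H^2)$ and $p=\lceil2/\delta\rceil$, and let $J$ be the least integer with $2D(4/5)^J\leq\zeta$. Let $G$ be a regular grid of $\lceil D/\zeta\rceil+1$ points in $[-D,D]$, so that every point of this interval is within $\zeta$ of $G$. A \emph{guess} is a list $\omega=((i_1,\xi_1),\dots,(i_p,\xi_p))$ of elements of $S\times G$. It defines the convex function
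\[
d_\omega(y)=\max_{1\leq k\leq p}|\xi_k-y_{i_k}| .
\]

\begin{algorithm}[ht]
\caption{Deflated iteration with balanced queries}\label{alg-query}
\begin{algorithmic}[1]
\State $W_\omega\gets|G|^{-p}\mu_{i_1}\cdots\mu_{i_p}$ for every guess $\omega$
\For{$\lceil8p\log|G|\rceil$ rounds}
\State choose a minimizer $y\in[-D,D]^n$ of $\sum_\omega W_\omega d_\omega$
\State choose subgradients $g_\omega\in\partial d_\omega(y)$ such that $\sum_\omega W_\omega g_\omega=0$
\State $y'\gets T(\texttt{Correct}(y,2D,J))$ and $s\gets\sgn(y'-y)$
\State $W_\omega\gets W_\omega\,(1-\frac12\langle g_\omega,s\rangle)$ for every $\omega$
\EndFor
\State \Return the vector $y'$, among those computed, with least $\|T(y')-y'\|$
\end{algorithmic}
\end{algorithm}

Projecting on the cube does not increase any $d_\omega$. So $y$ is also a minimizer over $\R^n$, and the subgradients in line~4 exist. Lines~3 and~4 amount to a linear program indexed by the $(n|G|)^p$ guesses. They use no evaluation of $T$.

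\begin{proof}[Proof of Theorem~\ref{th-query}]
Each round uses $3hJ+2$ evaluations, which gives the stated count. Since $\|g_\omega\|_1\leq1$, every weight is multiplied by a number in $[1/2,3/2]$. By line~4, the sum of the weights remains $1$.

Consider a round, put $z=\xs-y$, and let $q$ be the least $t\geq0$ such that $\mu\{i\mid |z_i|>t\}\leq\delta$. Lemma~\ref{lem-correct}, applied with both signs, gives
\begin{equation}\label{e-quantile}
\|\xs-y'\|\leq\gamma(q+\zeta).
\end{equation}
If $q\leq3H\zeta$ in some round, then $\|\xs-y'\|\leq4H\zeta$ in that round. By~\eqref{e-res}, the output is then within $8H^2\zeta=\epsilon$ of $\xs$. So suppose that $q>3H\zeta$ in every round. Then $\|\xs-y'\|<q-2\zeta$ by~\eqref{e-quantile}, and hence
\begin{equation}\label{e-signs}
|z_i|\geq q-2\zeta\quad\Longrightarrow\quad s_i=\sgn z_i .
\end{equation}

Let $\xi^\star_i$ be a point of $G$ nearest to $\xs_i$. For $I=(i_1,\dots,i_p)$, let $\omega(I)$ be the guess with $\xi_k=\xi^\star_{i_k}$. With $I$ distributed according to $\mu^{\otimes p}$, define
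\[
\Psi=\mathbb{E}\,\log\frac{W_{\omega(I)}}{\mu^{\otimes p}(I)} .
\]
Initially $\Psi=-p\log|G|$. At all times, Jensen's inequality gives $\Psi\leq\log\sum_IW_{\omega(I)}\leq0$.

As $q>0$, the set $\{i\mid|z_i|\geq q\}$ has measure more than $\delta$. So $I$ meets it with probability at least $1-\exp(-2)>3/4$. When it does, $d_{\omega(I)}(y)\geq q-\zeta>\zeta$. Every index $i$ attaining the maximum in $d_{\omega(I)}(y)$ then satisfies $|z_i|\geq q-2\zeta$ and $\sgn(\xi^\star_i-y_i)=\sgn z_i$. The subgradient $g_{\omega(I)}$ is a convex combination of the vectors $-\sgn(\xi_i^\star-y_i)\one_{\{i\}}$ over these indices. By~\eqref{e-signs}, $\langle g_{\omega(I)},s\rangle=-1$, so the weight of $\omega(I)$ is multiplied by $3/2$.

Thus each round increases $\Psi$ by at least $\frac34\log\frac32-\frac14\log2>\frac18$. After the last round $\Psi>0$, a contradiction.
\end{proof}

The sample $I$ appears only in the analysis. The queries do not depend on it, which is why no union bound, and no factor $\log n$, is needed.

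\subsection{A lower bound}

\begin{theorem}\label{th-lower}
Suppose that $N=\lfloor\min(H/4,\,h/(6\delta))\rfloor\geq1$. For some $n$, there is a finite family of operators of the form~\eqref{e-shapley} with the following properties. Each member has $\gamma=1-1/H$ and $\|\xs\|\leq1$, and satisfies Assumption~\ref{asm} with $\mu$ uniform and $\rho=e/h$. Every randomized algorithm which accesses $T$ only through fewer than $N$ evaluations fails, on some member and with probability more than $1/2$, to return a vector within distance $1/4$ of $\xs$.
\end{theorem}

\begin{proof}
Split $S$ into layers $S_1,\dots,S_N$ of even size $w$. Split each layer $S_l$ into halves $S_l^+$ and $S_l^-$, uniformly at random and independently. For $x\in\R^n$, let $u_l(x)$ and $u_l^\pm(x)$ be the averages of $\min(1,\max(-1,x_j))$ over $S_l$ and over $S_l^\pm$. Put $\tau=1/(4N)$. Define $T_i(x)=\pm1$ for $i\in S_1^\pm$, and
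\[
T_i(x)=\begin{cases}
\gamma\max\big(u_l(x),\,u_l^+(x)-\tau\big),& i\in S_{l+1}^+,\\[2pt]
\gamma\min\big(u_l(x),\,u_l^-(x)+\tau\big),& i\in S_{l+1}^- .
\end{cases}
\]
By distributivity, $T$ can be written in the form~\eqref{e-shapley}. Its fixed point equals $\pm a_l$ on $S_l^\pm$, where $a_1=1$ and $a_{l+1}=\gamma(a_l-\tau)\geq a_l-2\tau$. So $a_N\geq1/2$, and a correct output determines $S_N^+$.

For $f\geq0$ and $i\in S_{l+1}$, the number $\hat T_i(f)$ is at most the larger of the averages of $f$ over $S_l^+$ and $S_l^-$. Given $U$ with $\mu(U)\leq\delta$, let $\psi$ vanish on $S_1$ and equal $\frac2{hw}|U\cap(S_1\cup\dots\cup S_l)|$ on $S_{l+1}$. Then $\hat T(\rho\one_U+(e-\rho)\psi)\leq\psi$, and $\|\psi\|\leq2N\delta/h\leq1/3$. So the assumption holds.

By averaging, it suffices to consider a deterministic algorithm and a random member of the family. Let $T^{(k)}$ agree with $T$ on the first $k$ layers, and equal $\gamma u_l(x)$ on $S_{l+1}$ for $l\geq k$. It depends only on the first $k$ splittings. Run the algorithm, answering its $k$th query $x^k$ by $T^{(k)}(x^k)$. Then $x^k$ is independent of the splittings of $S_k,\dots,S_N$. For $l\geq k$, Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives
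\[
\Pr\big(u_l^+(x^k)-u_l(x^k)>\tau\big)\leq\exp(-w\tau^2/4).
\]
If none of these events occurs, then $T^{(k)}(x^k)=T(x^k)$ for all $k$, because $u_l^+-u_l=u_l-u_l^-$. The modified run is then the true run. Its output, after at most $N-1$ queries, is independent of $S_N^+$. So the probability of success is at most $N^2\exp(-w\tau^2/4)+1/\binom{w}{w/2}$, which is less than $1/2$ for large $w$.
\end{proof}

\subsection{An algorithm with linear overhead}

Set
\begin{equation}\label{e-lm}
\ell=\lceil\log_2H\rceil,\qquad m=\lceil2\log_{5/4}(1/\delta)\rceil .
\end{equation}

\begin{theorem}\label{th-fast}
Under Assumption~\ref{asm}, given $\delta,h,\rho,H$ and $D$, but not $\mu$, Algorithm~\ref{alg-main} returns a vector within distance $\epsilon$ of $\xs$ after
\[
O\bigg(h\,\delta^{-42}\binom{\ell+m}{m}\log\frac D\epsilon\bigg)
\]
evaluations of $T$. It is deterministic, and performs on average $O(n)$ other operations per evaluation.
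\end{theorem}

We have $\binom{\ell+m}{m}\leq(\ell+1)^m$, which is polylogarithmic in $H$ for fixed $\delta$. The binomial formula also gives $\binom{\ell+m}{m}\leq2^{\kappa\ell}(1-2^{-\kappa})^{-m}$ for every $\kappa>0$. So, for each fixed $\kappa>0$, the bound is $hH^\kappa\log(D/\epsilon)$ times a polynomial in $1/\delta$.

The algorithm repeatedly finds the sign of $\xs-y$ at all states where the error is nearly extreme. One evaluation of $T$ does this only within a margin of order $D/H$. The recursive procedure \texttt{Label} widens the margin to order $D$. Its arguments are a point $y$, a margin $\theta$, two positive weight vectors $\alpha,\beta$, and a depth $k$. It reads the current value of $D$ from the main loop.

\begin{algorithm}[ht]
\caption{Nonlinear deflated value iteration}\label{alg-main}
\begin{algorithmic}[1]
\State $y\gets0$
\While{$D>\epsilon$}
\State $y\gets y+\frac D{32}\,\texttt{Label}(y,\frac D{16},e,e,m)$, then $D\gets\frac{31}{32}D$
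\EndWhile
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Signs of the extreme errors: $\texttt{Label}(y,\theta,\alpha,\beta,k)$}\label{alg-label}
\begin{algorithmic}[1]
\If{$\theta\leq D/(4H)$} \Return $\sgn(T(y)-y)$
\EndIf
\If{$k=0$}
\State $s^0_i\gets1$ if $\alpha_i\leq\beta_i$, and $s^0_i\gets-1$ otherwise
\State \Return $\sgn\big(\texttt{Correct}(y+2\theta s^0,4\theta,7)-y\big)$
\EndIf
\State $y'\gets y$ and $\theta'\gets\theta/26$
\For{$53$ rounds}
\State $s\gets\texttt{Label}(y',\theta',\frac54\alpha,\beta,k-1)$, then $y'\gets y'+\theta'\one_{\{s=1\}}$ \Comment{up move}
\State $s\gets\texttt{Label}(y',\theta',\alpha,\frac54\beta,k-1)$, then $y'\gets y'-\theta'\one_{\{s=-1\}}$ \Comment{down move}
\EndFor
\State $s'\gets\texttt{Label}(y',\theta/2,\alpha,\beta,k)$
\State $(\alpha'_i,\beta'_i)\gets(\alpha_i/2,\,3\beta_i)$ if $s'_i=1$, and $(3\alpha_i,\,\beta_i/2)$ otherwise
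\State $s''\gets\texttt{Label}(y,\theta,\alpha',\beta',k-1)$
\State \Return the vector equal to $\sgn(y'_i-y_i)$ where $|y'_i-y_i|>\theta$, and to $s''_i$ elsewhere
\end{algorithmic}
\end{algorithm}

Whenever the depth decreases by one, every product $\alpha_i\beta_i$ is multiplied by $5/4$ or by $3/2$. By~\eqref{e-lm}, all calls therefore satisfy
\begin{equation}\label{e-product}
\alpha_i\beta_i\geq\delta^{-2}(4/5)^k\qquad\text{for all }i\in S .
\end{equation}
Define the extreme errors and the layers near them by
\[
\tp^\pm(y)=\max_i\,\pm(\xs_i-y_i),\qquad
\Lambda^\pm(y,\theta)=\{i\mid\pm(\xs_i-y_i)\geq\tp^\pm(y)-\theta\},
\]
and write $\mu_\alpha(U)=\sum_{i\in U}\alpha_i\mu_i$. A call is \emph{admissible from above} if
\[
\tp^+(y)\geq D/4+6\theta\quad\text{and}\quad\mu_\alpha\big(\Lambda^+(y,12\theta)\big)\leq1 .
\]
It is \emph{admissible from below} if the same holds with $\tp^-$, $\Lambda^-$ and $\beta$.

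\begin{lemma}\label{lem-label}
Consider a call satisfying~\eqref{e-product}. If it is admissible from above, then its output equals $1$ on $\Lambda^+(y,\theta)$. If it is admissible from below, then its output equals $-1$ on $\Lambda^-(y,\theta)$.
\end{lemma}

\begin{proof}
We argue by induction on the tree of recursive calls. We prove the first assertion. The second is obtained by reversing signs and exchanging $\alpha$ with $\beta$ and up moves with down moves; the order of the moves plays no role below. Write $t=\tp^+(y)$ and $\Lambda=\Lambda^+(y,12\theta)$, and fix $i\in\Lambda^+(y,\theta)$.

\emph{Small margin.} Let $\theta\leq D/(4H)$. Since $y\geq\xs-te$ and $t>D/4$,
\[
T_i(y)\geq\xs_i-\gamma t\geq y_i+t/H-\theta>y_i .
\]

\emph{Depth zero.} Let $U=\Lambda\cap\{s^0=-1\}$. On $U$ we have $\alpha>\beta$, so $\alpha\geq1/\delta$ by~\eqref{e-product}. Hence $\mu(U)\leq\delta$. By considering separately the states with $s^0=1$, those of $U$, and the others, we get
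\[
\xs-(y+2\theta s^0)\leq(t-2\theta)e+4\theta\one_U .
\]
As $4(4/5)^7<1$, Lemma~\ref{lem-correct} shows that the corrected vector $\bar y$ satisfies $\xs_i-\bar y_i<t-\theta\leq\xs_i-y_i$. So $\bar y_i>y_i$.

\emph{General case.} Throughout the loop, $\|y'-y\|\leq53\theta'\leq3\theta$. It follows that
\begin{equation}\label{e-nest}
\tp^+(y')\geq D/4+3\theta,\qquad\Lambda^+(y',6\theta)\subset\Lambda .
\end{equation}
Hence the calls made for down moves, and the call defining $s'$, are admissible from above. Call an up move \emph{light} if $\mu_\alpha(\Lambda^+(y',12\theta'))\leq4/5$ just before it, and \emph{heavy} otherwise. The call made for a light move is also admissible from above. Define the \emph{gap} of a state $j$ as $\tp^+(y')-(\xs_j-y'_j)$. The induction hypothesis gives the first two of the following facts, and the third is immediate.
\begin{enumerate}
\item A down move leaves $y'$ unchanged on $\Lambda^+(y',\theta')$. So $\tp^+(y')$ is unchanged, and no gap increases.
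\item A light move raises $y'$ by $\theta'$ on all of $\Lambda^+(y',\theta')$. So $\tp^+(y')$ decreases by exactly $\theta'$, and no gap increases.
\item A heavy move does not increase $\tp^+(y')$, and increases each gap by at most $\theta'$.
\end{enumerate}
In particular, $\tp^+(y')\leq t$ at the end of the loop, and
\begin{equation}\label{e-displ}
y'_i-y_i\geq t-\theta-\tp^+(y')\geq-\theta .
\end{equation}

If all up moves are light, then $\tp^+(y')=t-53\theta'<t-2\theta$. The first inequality in~\eqref{e-displ} gives $y'_i-y_i>\theta$, and the output at $i$ is $1$.

Otherwise, consider the last heavy move. Just after it, $\mu_\alpha(\Lambda^+(y',13\theta'))>4/5$. This persists to the end of the loop, as no gap increases afterwards. Since $13\theta'=\theta/2$, the vector $s'$ equals $1$ on this layer, which lies in $\Lambda$ by~\eqref{e-nest}. So $\mu_\alpha(\Lambda\cap\{s'=-1\})\leq1/5$, and
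\[
\mu_{\alpha'}(\Lambda)=\tfrac12\mu_\alpha(\Lambda)+\tfrac52\mu_\alpha(\Lambda\cap\{s'=-1\})\leq1 .
\]
The call defining $s''$ is therefore admissible from above, and $s''_i=1$. By~\eqref{e-displ}, the output at $i$ is again $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-fast}]
We show that $\|\xs-y\|\leq D$ is preserved by the main loop. Suppose that $\tp^+(y)\geq5D/8$. Since $\mu$ is a probability measure, the call is admissible from above. By Lemma~\ref{lem-label}, $\xs_i-y_i$ decreases by $D/32$ on $\Lambda^+(y,D/16)$. It increases by at most $D/32$ elsewhere. So the new value of $\tp^+(y)$ is at most $31D/32$. If instead $\tp^+(y)<5D/8$, the new value is at most $5D/8+D/32\leq31D/32$. The same holds for $\tp^-(y)$. Hence the output is correct, and it is reached after $O(\log(D/\epsilon))$ iterations.

Let $b(k,j)$ be the largest number of leaves in the tree of a call with depth $k$ and margin at most $2^jD/(4H)$. Then $b(0,j)=b(k,0)=1$, and
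\[
b(k,j)\leq b(k,j-1)+107\,b(k-1,j).
\]
By Pascal's rule, $b(m,\ell)\leq107^m\binom{\ell+m}m$. Moreover $107^m\leq107\,\delta^{-42}$. Each leaf makes between $1$ and $21h$ evaluations, with $O(n)$ other operations for each. There are fewer internal nodes than leaves, and each performs $O(n)$ operations of its own.
\end{proof}

\section{Variance reduction and mean payoff problems}\label{sec-mp}

\subsection{Variance reduced smoothing}
We use the following case of the analysis of Algorithm~4 in~\cite{AGQS}, which adapts~\cite{SWWY} to two players. Suppose that an operator of the form~\eqref{e-shapley} is $\lambda$-contracting in the sup-norm, and that its fixed point has norm at most $W$. Then this fixed point can be computed with accuracy $\epsilon'$, with probability at least $1-\pi$, in time $O(|S||E|+|E|(1-\lambda)^{-3})$, up to a factor polylogarithmic in $|E|$, $(1-\lambda)^{-1}$, $W/\epsilon'$ and $1/\pi$. The tables needed for sampling are built in time $O(|S||E|)$.

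\begin{corollary}\label{cor-vr}
Fix $\delta$. The value of a discounted perfect information game satisfying Assumption~\ref{asm} can be computed with accuracy $\epsilon$, with probability at least $1-\pi$, in time
\[
\tilde O\big(|S||E|+|E|h^3\big).
\]
Here $\tilde O$ hides a polynomial in $\log(|E|hHD/(\epsilon\pi))$, of degree $O(\log(1/\delta))$ and with coefficients depending only on $\delta$.
\end{corollary}

\begin{proof}
The vector $w^\infty$ in~\eqref{e-smooth} is the value of a game with rewards $r_i^{ab}+\gamma P_i^{ab}(\rho y)$ and transition weights $P^{ab}_{ij}(1-\rho_j)$. The operator of this game is $(1-1/h)$-contracting. Run Algorithm~\ref{alg-main}, implementing $\texttt{Smooth}$ by the result just quoted.

Let $D$ denote the initial bound. Every nested call which changes the point $y$ moves it by at most $3\theta$ and at least halves $\theta$. With Lemmas~\ref{lem-smooth} and~\ref{lem-correct} for $U=\emptyset$, this shows that all vectors $w^\infty$ have norm $O(D)$. The required accuracies are $\Omega(\epsilon/H)$. There are $O(\delta^{-42}(\ell+1)^m\log(D/\epsilon))$ calls to $\texttt{Smooth}$ and exact evaluations of $T$. A union bound concludes the proof.
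\end{proof}

\subsection{Solving the mean payoff problem}
Since the horizon now enters only through its logarithm, we can afford a vanishing discount.

\begin{theorem}\label{th-mp}
Let $T$ be an undiscounted Shapley operator satisfying Assumption~\ref{asm}, with an invariant half-line $(v,\chi)$. Let bounds $V\geq\|v\|$ and $R\geq\|T(0)\|$ be given, and put $L=\log(2+(R+V)/\epsilon)$. A vector $u$ such that
\[
\|T(u)-u-\chi\|\leq\epsilon
\]
can be computed:
\begin{enumerate}
\item with $O(h\delta^{-1}L^2)$ evaluations of $T$, if $\mu$ is known;
\item for fixed $\delta$, with $O(hL^{m+1})$ evaluations and $O(nhL^{m+1})$ other operations, where $m$ is given by~\eqref{e-lm};
\item for fixed $\delta$ and a perfect information game, with probability at least $1-\pi$, in time $O(|S||E|+|E|h^3)$ up to a factor polynomial in $L$ and $\log(|E|h/\pi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
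Take $H=\max(2,4V/\epsilon)$, $\gamma=1-1/H$ and $T_\gamma(x)=T(\gamma x)$. The Clarke recession function of $T_\gamma$ is $\gamma\hat T$, so $T_\gamma$ satisfies Assumption~\ref{asm}. Its fixed point $\xs$ has norm at most $D=HR+\epsilon$.

Put $x'=v+H\chi$. We have $\gamma x'=v+(H-1)\chi-v/H$, so~\eqref{e-half} gives $\|T_\gamma(x')-x'\|\leq V/H$. By~\eqref{e-res}, $\|\xs-x'\|\leq V$. Hence
\[
\|T(\gamma\xs)-\gamma\xs-\chi\|=\|\xs/H-\chi\|\leq2V/H\leq\epsilon/2 .
\]
Compute $x$ with $\|x-\xs\|\leq\epsilon/4$ by Theorem~\ref{th-query}, Theorem~\ref{th-fast} or Corollary~\ref{cor-vr}, and return $u=\gamma x$. The map $u\mapsto T(u)-u$ is $2$-Lipschitz, and $\log(HD/\epsilon)=O(L)$.
\end{proof}

When $\chi=\eta e$, the vector $u$ solves the ergodic equation up to $\epsilon$. The policies attaining the min-max in $T(u)$ then guarantee a mean payoff at most $\eta+\epsilon$ for MIN, and at least $\eta-\epsilon$ for MAX. If the game has a renewal state with maximal hitting time $H_c$, one may take $V=2H_c\max|r_i^{ab}|$, see~\cite{AGQS}. So the factor $H_c^5$ of~\cite{AGQS} is replaced by $h^3$ times a power of $\log H_c$, for any $h$ allowed by Assumption~\ref{asm} at the given $\delta$. Example~\ref{ex-renewal} shows that $h=\lceil3H_c\rceil$ is always allowed, with $\delta=1/2$. In the next section, $h$ is much smaller.

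\section{Comparison with alternative approaches}\label{sec-ex}

\subsection{Spread transitions: large hitting and mixing times}
Suppose that $P^{ab}_{ij}\leq C/n$ for a constant $C$. Every expected hitting time of a single state is then at least $n/C$. The other usual parameters can also be arbitrarily large. For example, split $S$ into two halves with rewards $1$ and $-1$. Let the play change half with probability $\vartheta$, and land uniformly in the chosen half. Here $C=2$, whereas the span of the bias is $1/\vartheta$, and the mixing time has the same order as $\vartheta\to0$.

By Example~\ref{ex-density}, every game with this density bound satisfies Assumption~\ref{asm} with $h=1$ and constant $\delta$, whatever its actions and rewards. Theorems~\ref{th-fast} and~\ref{th-mp} solve it deterministically, with a number of passes over the input which is polylogarithmic in the horizon or in the bias.

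The same applies when the rows $P_i^{ab}$ are stochastic and span a space of fixed dimension $d$. Choose $d$ rows spanning a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. So every row is at most $d\mu$, where $\mu$ is their average. Algorithm~\ref{alg-main} needs neither these rows nor a factorization.

\subsection{Weakly coupled blocks}
Wang~\cite{Wang} assumes that all policies mix in time $t_{\rm mix}$, with invariant measures within a factor $\sqrt\tau$ of the uniform measure. Take the disjoint union of $k$ games with this property, and let $\mu$ be the average of their uniform measures. With $\rho=e/h$, the largest probability of being stopped in $U$ is attained by a pair of policies. It is therefore at most $k\sqrt\tau\mu(U)+O(t_{\rm mix}/h)$. This is at most $1/6$ when $\mu(U)\leq\delta=1/(12k\sqrt\tau)$, for a suitable $h=O(t_{\rm mix})$.

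Now perturb every row arbitrarily, by at most $1/(6h)$ in total variation. The stopped play lasts $h$ steps on average, so its law changes by at most $1/6$, and Assumption~\ref{asm} holds. The perturbed game may have several final classes, or an arbitrarily large mixing time. Algorithm~\ref{alg-main} does not need to know the blocks.

\subsection{An example in which the slow modes span the whole space}\label{sec-had}
Let $S=\mathbb{F}_2^d$ with $d\geq2$, and consider
\[
T_i(x)=\min_{A\ni i}\ \max_{B\subset A}\ \av_B(x).
\]
Here $A$ ranges over affine hyperplanes, $B$ over affine subspaces of codimension two, and $\av_B(x)$ is the average of $x$ over $B$. All transition probabilities are at most $4/n$, so Assumption~\ref{asm} holds with $h=1$ and $\delta=1/12$.

The indicator of any affine hyperplane $A_0$ is a fixed point of $T$. Indeed, if $i\notin A_0$, then MIN chooses the complement of $A_0$. If $i\in A_0$, then every $A\ni i$ contains some $B\subset A_0$. These indicators span $\R^n$. So no proper subspace contains all the neutral directions, and no fixed deflation space of bounded dimension can contain them. Nevertheless, with arbitrary rewards added and any discount factor $1-1/H$, Theorem~\ref{th-query} solves this game with $O(\log^2(HD/\epsilon))$ evaluations, for every $d$.

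\end{document}
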